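# On the size of linear formulations for ordering problems with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández, Puerto and Rodríguez-Chía described the convex hull of the ordered sequences that assign $n$ elements to all of $p$ positions, and asked for an extension to partial orders. This paper treats sequences and chains of an arbitrary cardinality $q$. For ordered sequences with exactly $q$ elements, the smallest exact linear formulation has $\Theta(q(n-q+1)(p-q+1))$ inequalities whenever $1\le q\le\min\{n,p\}$ and $(n,p)\ne(q,q)$. For sequences with at most $q$ elements and $0<\varepsilon\le1$, a new formulation based on trigonometric polynomials attains the factor $1+\varepsilon$ with $O(np/\varepsilon)$ inequalities, independently of $q$. For chains with at most $q$ elements in a partial order with $L$ elements and cover pairs in total, $O(L\min\{q,1/\varepsilon\})$ inequalities suffice. In the worst case, and for $q\le L/6$, this is optimal up to a factor $L^{o(1)}$. It is optimal up to a constant factor if, moreover, $\min\{q,1/\varepsilon\}\le L^{1-\delta}$ for a fixed $\delta>0$.

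**Keywords** Ordering problems · Cardinality constraints · Extended formulations

## 1 Introduction

In many discrete optimization problems the contribution of an element depends on the position that it takes in the solution. Fernández et al. (2013) isolated this feature in the *Simple Ordering Problem* (SOP), which asks for a heaviest order-preserving partial assignment of $n$ elements to $p$ positions. They proved that the staircase inequalities describe its polytope. They also proved that integrality survives the addition of an equation requiring all $p$ positions to be filled (their Theorems 2.1 and 3.1). Their paper closes by asking whether the second result extends to chains of a given cardinality in a partial order.

Without a cardinality constraint these polytopes are well understood. They arise in the alignment of two sequences (Reinert et al. 1997) and as node sets of paths in acyclic digraphs (Kaibel and Loos 2011). Paths with a constrained number of arcs have been studied by Dahl and Gouveia (2004) and Kaibel and Stephan (2010), among others. The standard exact model uses one copy of the network for each value of a counter (Martin et al. 1990; Gouveia 1998). Kociumaka and Polak (2023) showed that the corresponding algorithm is essentially optimal on general graphs, under hypotheses from fine-grained complexity. Approximate formulations for other problems were developed by Van Vyve and Wolsey (2006) and Bienstock (2008), and their limits by Braun et al. (2015).

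Thus two models are available for a cardinality bound $q$. Adding one constraint to the staircase description is cheap, but may lose a factor close to 2. Copying the network is exact, but multiplies its size by $q$. This paper has two goals.

The first is to determine what lies between these models. We show that the counter can be replaced by $O(1/\varepsilon)$ Fourier coefficients, at the loss of a factor $1+\varepsilon$ for chains with at most $q$ elements (Theorem 3.1). For a partial order with $L$ elements and cover pairs in total, this gives size $O(L\min\{q,1/\varepsilon\})$. We prove a worst-case lower bound that matches it up to a constant factor when $q\le L/6$ and $\min\{q,1/\varepsilon\}\le L^{1-\delta}$, for fixed $\delta>0$ (Theorem 4.1).

The second goal is to settle the exact problem for the SOP itself, where the order is fixed and only two-dimensional. We determine the size of the smallest integral formulation, up to an absolute constant, for all $n$, $p$ and $q$ (Theorem 5.1). The polytope of Fernández et al. is the case $q=p$. All the lower bounds are unconditional and allow arbitrary additional variables.

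Section 2 gives definitions and identifies the cases in which the staircase description remains integral. Section 3 presents the trigonometric formulation, and Section 4 proves the matching lower bound. Section 5 is devoted to the SOP, and Section 6 contains some conclusions.

## 2 Chains of a given cardinality and some properties

Let $\Pi=(E,\prec)$ be a nonempty finite partial order. Its *size* is the number of elements plus the number of cover pairs. For an integer $q\ge1$, let $P_q(\Pi)$ and $P_{\le q}(\Pi)$ be the convex hulls of the incidence vectors $\chi^C$ of the chains with exactly $q$ and with at most $q$ elements, respectively.

Write $[n]=\{1,\dots,n\}$. The SOP corresponds to the grid $G_{n,p}=[n]\times[p]$, with $(j,k)\prec(j',k')$ if and only if $j<j'$ and $k<k'$. Its chains are the ordered sequences, and its antichains are the staircases.

Since incomparability graphs are perfect, the convex hull of all chains is
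$$P_S(\Pi)=\{x\ge0:\ x(A)\le1\text{ for every antichain }A\}.$$
Two of its vertices $\chi^C,\chi^D$ are adjacent if and only if $C\triangle D$ induces a connected subgraph of the incomparability graph (Chvátal 1975). The literal form of the question of Fernández et al. is answered directly by this criterion.

**Proposition 2.1** *The polytope $P_S(\Pi)\cap\{x(E)=q\}$ is integral if and only if there are no chains $C,D$ with $|C|<q<|D|$ and $C\triangle D$ connected in the incomparability graph.*

*Proof* The vertices of a hyperplane section of a polytope are the vertices lying in the hyperplane, together with the points where the hyperplane crosses the interior of an edge. Here the former are integral and the latter are not. □

**Example 2.1** For $G_{n,p}$ with $p\le n$, the condition holds if $q=1$ or $q=p$. Let $1<q<p$. The element $(n,1)$ is comparable with no other. Give it weight 1, give weight $1/q$ to each element of $D=\{(v,v):v\in[p]\}$, and give weight 0 to the rest. Every chain with at most $q$ elements weighs at most 1. However, the convex combination of $\chi^{\{(n,1)\}}$ and $\chi^D$ with $x(E)=q$ weighs
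$$1+\frac{(q-1)(p-q)}{q(p-1)}.$$
So integrality fails for every intermediate $q$, and the gap tends to 2 as $q$ and $p/q$ grow.

**Definition 2.1** A *formulation* of a polytope is a real linear system, possibly with additional variables, whose projection is that polytope. Its *size* is its number of inequalities, and $\operatorname{xc}(P)$ is the minimum size of a formulation of $P$. For $P=P_{\le q}(\Pi)$ and $\varepsilon\ge0$, let $\operatorname{xc}_\varepsilon(P)$ be the minimum of $\operatorname{xc}(Q)$ over the polytopes $Q$ with $P\subseteq Q\subseteq(1+\varepsilon)P$. We put $1/0=\infty$.

**Definition 2.2** A *network for* $\Pi$ is an acyclic digraph with a source $s$ and a sink $t$, in which each element of $E$ labels its own single arc, and the label sets of the $s$–$t$ paths are exactly the chains. Labelled arcs have length 1, and the others have length 0.

An order of size $L$ has a network with at most $4L$ arcs. For each $e\in E$, take two parallel arcs $e^-\to e^+$, one of them labelled $e$, and the arcs $s\to e^-$ and $e^+\to t$. Add $e^+\to f^-$ whenever $f$ covers $e$.

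The grid has a network with at most $5np$ arcs. Its nodes are $\{0,\dots,n\}\times\{0,\dots,p\}$. Its arcs are the unit steps in either coordinate and the diagonal steps $(j-1,k-1)\to(j,k)$, labelled $(j,k)$.

The following bounds come from the standard layered model.

**Lemma 2.1** *If $\Pi$ has a network with $M$ arcs, then $\operatorname{xc}(P_{\le q}(\Pi))\le(q+1)M$. For $q\le\min\{n,p\}$,*
$$\operatorname{xc}(P_q(G_{n,p}))\le6q(n-q+1)(p-q+1).$$

*Proof* Replace each node $v$ by copies $(v,i)$, $0\le i\le q$, where $i$ is the length travelled so far. The polytope of unit flows from $(s,0)$ to the copies of $t$ is integral, has one inequality per arc, and projects onto $P_{\le q}(\Pi)$. For the grid, a path ending at $(t,q)$ visits only copies $((j,k),i)$ with $0\le j-i\le n-q$ and $0\le k-i\le p-q$. At most three arcs leave each such copy. □

We use three known facts for the lower bounds. The nonnegative rank $\operatorname{rk}_+S$ is the least number of nonnegative rank-one matrices with sum $S$.

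- **(F1)** $\operatorname{xc}(P)\ge\dim P$, and $\operatorname{xc}$ does not increase on passing to a face or an affine image.
- **(F2)** Let $\dim P\ge1$. The matrix of slacks of finitely many points of $P$ in finitely many valid inequalities has nonnegative rank at most $\operatorname{xc}(P)$. Equality holds if all vertices and facets are included (Yannakakis 1991).
- **(F3)** Let $S\ge0$, and let $W$ be a real matrix of the same format whose entries add up to at most $\alpha>0$ on every submatrix. Then $\langle W,S\rangle\le\alpha\|S\|_\infty\operatorname{rk}_+S$, where $\|S\|_\infty$ is the largest entry. This is Fiorini's hyperplane separation bound; see the proof of Lemma 5 in Rothvoss (2017).

## 3 A trigonometric formulation

Consider an acyclic digraph with source $s$, sink $t$ and nonnegative integer arc lengths $\ell_a$. We replace the counter by an angle that advances by $\omega=\pi/q$ per unit of length, and keep only the low frequencies of its distribution. Smoothing by a nonnegative polynomial kernel is a known tool for moment relaxations (see, e.g., Fang and Fawzi 2021). Here it is combined with a quadrature rule, so that the relaxation is a linear program.

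Fix an integer $d\ge0$, and write $\langle f\rangle$ for the mean of a $2\pi$-periodic function $f$. We use the Fejér–Korovkin kernel (Korovkin 1960),
$$g(\theta)=\frac{\bigl|\sum_{h=0}^d b_he^{ih\theta}\bigr|^2}{\sum_{h=0}^d b_h^2},\qquad b_h=\sin\frac{(h+1)\pi}{d+2}.$$
It is an even, nonnegative trigonometric polynomial of degree $d$ with $\langle g\rangle=1$. From $b_{-1}=b_{d+1}=0$ and $b_{h-1}+b_{h+1}=2b_h\cos\frac{\pi}{d+2}$, we get $\langle g\cos\rangle=\cos\frac{\pi}{d+2}$.

Let $\theta_r=2\pi r/(2d+1)$ for $0\le r\le2d$. With each arc $a$ we associate a real trigonometric polynomial $f_a$ of degree at most $d$, whose coefficients are the variables. The constraints are
$$f_a(\theta_r)\ge0\qquad\text{for all }a\text{ and }r,\tag{1}$$
$$\sum_{a\text{ leaves }v}f_a(\theta)-\sum_{a\text{ enters }v}f_a(\theta-\omega\ell_a)=\begin{cases}g(\theta),&v=s,\\-g(\theta-\pi),&v=t,\\0,&\text{otherwise},\end{cases}\tag{2}$$
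$$\sum_a\ell_a\langle f_a\rangle=q.\tag{3}$$
For each node, (2) is an identity in $\theta$, so it amounts to $2d+1$ linear equations. There are $2d+1$ inequalities per arc, whatever the value of $q$.

**Proposition 3.1** *The incidence vector of each $s$–$t$ path of length $q$ equals $(\langle f_a\rangle)_a$ for some solution of (1)–(3). Conversely, for each solution there is a random $s$–$t$ path $W$ such that*
$$\Pr[a\in W]=\langle f_a\rangle\ \text{ for all }a,\qquad \mathbb E\,(\ell(W)-q)_+\le\frac{5q}{d+2}.$$

*Proof* Given a path of length $q$, put $f_a(\theta)=g(\theta-\omega\lambda_a)$ on its arcs, where $\lambda_a$ is the length travelled before $a$. Put $f_a=0$ elsewhere. This satisfies (1)–(3).

For the converse, the difficulty is that $f_a$ may be negative between the points $\theta_r$. Define
$$F_a(\theta)=\frac1{2\pi}\int_0^{2\pi}f_a(\phi)g(\theta-\phi)\,d\phi=\frac1{2d+1}\sum_{r=0}^{2d}f_a(\theta_r)g(\theta-\theta_r).$$
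The second equality holds because the integrand has degree at most $2d$ in $\phi$. Hence $F_a\ge0$ everywhere, and $\langle F_a\rangle=\langle f_a\rangle$. Convolution commutes with translation, so the $F_a$ satisfy (2) with $g$ replaced by its convolution square $\kappa$. We have $\kappa\ge0$, $\langle\kappa\rangle=1$ and $\langle\kappa\cos\rangle=\cos^2\frac{\pi}{d+2}$.

Let $\Theta$ be the subgroup of $\mathbb R/2\pi\mathbb Z$ of order $T=2q(d+2)$. It contains $\omega$ and $\pi$, and averaging over it gives the mean of every trigonometric polynomial of degree at most $d+1$. For each arc $a=(u,v)$ and each $\theta\in\Theta$, create an arc from $(u,\theta)$ to $(v,\theta+\omega\ell_a)$ carrying $F_a(\theta)/T$. This is a nonnegative unit flow in an acyclic digraph, with supply $\kappa(\theta)/T$ at $(s,\theta)$ and demand $\kappa(\theta-\pi)/T$ at $(t,\theta)$.

Decompose the flow into paths. We obtain a random $s$–$t$ path $W$ with $\Pr[a\in W]=\langle f_a\rangle$, an initial angle $\xi$ and a final angle $\pi+\xi'$. Both $\xi$ and $\xi'$ have distribution $\kappa/T$ on $\Theta$, and
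$$\omega(\ell(W)-q)\equiv\xi'-\xi\pmod{2\pi}.$$
Represent $\xi$ and $\xi'$ in $(-\pi,\pi]$. If $\ell(W)\le q$, then $\omega(q-\ell(W))$ lies in $[0,\pi]$. It is therefore the distance from $\xi'-\xi$ to $2\pi\mathbb Z$, and is at most $|\xi|+|\xi'|$. Since $|\xi|\le\pi|\sin(\xi/2)|$,
$$\mathbb E|\xi|\le\pi\sqrt{\frac{1-\mathbb E\cos\xi}2}=\frac{\pi}{\sqrt2}\sin\frac{\pi}{d+2}\le\frac{\pi^2}{\sqrt2\,(d+2)}.$$
Finally, (3) gives $\mathbb E\,\ell(W)=q$. Hence
$$\mathbb E(\ell(W)-q)_+=\mathbb E(q-\ell(W))_+\le\frac{2\,\mathbb E|\xi|}{\omega}\le\frac{\sqrt2\,\pi q}{d+2}\le\frac{5q}{d+2}.\qquad\square$$

**Theorem 3.1** *Let $q\ge1$ and $0<\varepsilon\le1$. If $\Pi$ has a network with $M$ arcs, then*
$$\operatorname{xc}_\varepsilon(P_{\le q}(\Pi))\le33M/\varepsilon.$$
*In particular, $\operatorname{xc}_\varepsilon(P_{\le q}(G_{n,p}))\le165\,np/\varepsilon$. For every order of size $L$ and every $\varepsilon\in[0,1]$,*
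$$\operatorname{xc}_\varepsilon(P_{\le q}(\Pi))\le132\,L\min\{q,1/\varepsilon\}.$$

*Proof* We may assume $q\le|E|\le M$. Append to the sink, in series, $q$ pairs of parallel unlabelled arcs of lengths 0 and 1. The new digraph has at most $3M$ arcs. Each chain with at most $q$ elements is now the label set of a path of length exactly $q$.

Take (1)–(3) with $d=\lfloor5/\varepsilon\rfloor$, and put $x_e=\langle f_a\rangle$ for the arc $a$ labelled $e$. There are at most $3M(2d+1)\le33M/\varepsilon$ inequalities. By Proposition 3.1, the projection contains $P=P_{\le q}(\Pi)$.

Conversely, every point of the projection is $\mathbb E\chi^C$, where $C$ is the label set of a random path $W$ as in Proposition 3.1. If $|C|>q$, averaging over the $q$-subsets of $C$ shows that $\chi^C\in(|C|/q)P$. As $|C|\le\ell(W)$ and $0\in P$, in all cases
$$\chi^C\in\bigl(1+(\ell(W)-q)_+/q\bigr)P.$$
Taking expectations gives $x\in(1+5/(d+2))P\subseteq(1+\varepsilon)P$. The remaining claims follow from the networks of Section 2 and Lemma 2.1. □

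**Remark 3.1** For $d=0$, the projection in this proof is $P_S(\Pi)\cap\{x(E)\le q\}$. Thus the staircase model with one cardinality constraint is the first member of the family. For $d>0$ the coefficients are in general irrational.

## 4 A matching lower bound for general partial orders

We start with a variant of the unique disjointness matrix (Razborov 1992; Fiorini et al. 2015; Braun et al. 2015). Matrices that compare small sets with arbitrary 0/1 vectors also appear in Chan et al. (2016) and Lee et al. (2015). We need a bound that is within a constant factor of the number of small sets. Put $\Gamma_k=6^{k+1}k^2\,k!$.

**Lemma 4.1** *Let $V_1,\dots,V_k$, $k\ge2$, be disjoint finite sets with union $V$. Let $\mathcal T=V_1\times\dots\times V_k$, with tuples regarded as $k$-subsets of $V$, and let $0\le\eta\le1/(6k)$. The matrix*
$$S(R,z)=(|z\cap R|-1)^2+\eta\qquad(R\subseteq V,\ z\in\mathcal T)$$
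*has nonnegative rank at least $|\mathcal T|/\Gamma_k$.*

*Proof* Fix $T\subseteq\mathcal T$ and choose $R$ uniformly at random. Let $Z_i$ count the $z\in T$ with $|z\cap R|=i$. We first prove
$$\mathbb E(Z_0-3Z_1)_+\le3^{k+1}k!.\tag{4}$$

Fix $l$. For $v\in V_l$, let $D(v)$ count the $z\in T$ with $z_l=v$ and all other entries outside $R$. List $V_l$ as $v_1,v_2,\dots$ by nonincreasing $D$, breaking ties by a fixed rule. This list depends only on $R\setminus V_l$. Put
$$\sigma_l=\max_{i\ge0}\bigl(i-3|R\cap\{v_1,\dots,v_i\}|\bigr).$$
Given $R\setminus V_l$, this is the maximum of a random walk with equally likely steps $+1$ and $-2$. Since $\frac12(\frac32+\frac49)\le1$, raising $3/2$ to the position of the walk gives a nonnegative supermartingale. Thus $\Pr[\sigma_l\ge u]\le(2/3)^u$, and
$$\mathbb E\sigma_l^k\le k!\sum_{u\ge0}\binom{u+k}k(2/3)^u=3^{k+1}k!.$$

In every initial segment of the list, the number of elements with index above $\sigma_l$ is at most three times the number of elements of $R$. The function $D$ is a nonnegative combination of indicators of initial segments, so
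$$\sum_{i>\sigma_l}D(v_i)\le3\sum_{v\in R\cap V_l}D(v).$$
Summed over $l$, the right-hand sides give $3Z_1$. A tuple of $T$ disjoint from $R$ is counted on some left-hand side, unless for every $l$ its $l$th entry is among the first $\sigma_l$ elements of the list. Hence
$$Z_0-3Z_1\le\prod_l\sigma_l\le\frac1k\sum_l\sigma_l^k,$$
which proves (4).

Let $W(R,z)$ equal $2^{-|V|}$ if $z\cap R=\emptyset$, equal $-3\cdot2^{-|V|}$ if $|z\cap R|=1$, and be zero otherwise. By (4), its sum on any submatrix is at most $3^{k+1}k!$. Also
$$\langle W,S\rangle=2^{-k}|\mathcal T|(1+\eta-3k\eta)\ge2^{-k-1}|\mathcal T|,\qquad\|S\|_\infty\le k^2.$$
The result follows from (F3). □

The next construction uses an idea of Kociumaka and Polak (2023): two paths, placed at the ends of a graph, make the cardinality bound compare two indices. They place a tripartite graph between the paths. We use a cyclic sequence of overlapping windows, which allows the indices to range over almost $L$ values.

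**Theorem 4.1** *For each integer $h\ge1$ there is a constant $c_h\ge(2h)^{-O(h)}$ with the following property. For all integers $q\ge1$ and $L\ge6q$, and all $\varepsilon\in[0,1]$, some order $\Pi$ of size at most $L$ satisfies*
$$\operatorname{xc}_\varepsilon(P_{\le q}(\Pi))\ge c_hL\mu,\qquad\text{where }\mu=\min\{q,\ 1/\varepsilon,\ L^{h/(h+1)}\}.$$

*Proof* Put $k=2h+1$ and $A=72k^3$. If $\mu<A$, take an antichain with $L$ elements and use the dimension bound in (F1). Otherwise put
$$\beta=\lfloor(\mu/A)^{1/h}\rfloor,\qquad m=\beta^h,\qquad\gamma=\lfloor L/(10km)\rfloor.$$
Then $2^{-h}\mu/A\le m\le\mu/A$. Moreover $10km\beta\le10kL/A\le L$, so $\gamma\ge\beta\ge1$ and $\gamma\ge L/(20km)$. Take disjoint sets $V_1,\dots,V_{k-1}$ of size $\beta$ and $V_k$ of size $\gamma$, and put $V_{k+l}=V_l$.

*The order.* Its *core* has $2k+1$ levels. With $z_i$ ranging over $V_i$, these consist alternately of
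$$\text{joints }(l;z_l,\dots,z_{l+h-1}),\ 1\le l\le k+1,\qquad\text{links }[l;z_l,\dots,z_{l+h}],\ 1\le l\le k.$$
The displayed link lies above the joint $(l;z_l,\dots,z_{l+h-1})$ and below the joint $(l+1;z_{l+1},\dots,z_{l+h})$.

Number the tuples of $V_1\times\dots\times V_h$ from 1 to $m$. This numbers both the first and the last level. A chain meeting all levels determines a sequence $z_1,\dots,z_{k+h}$. Call the chain *closed* if it meets all levels and its first and last joints have the same number. The cores of the closed chains correspond bijectively to $\mathcal T=V_1\times\dots\times V_k$.

Let $\nu=\lfloor q/(2m)\rfloor\ge q/(4m)$ and $q'=q-2k-1\ge q/2$. Add two chains, called *lines*: a lower one with $\nu m$ elements and an upper one with $q'$ elements. Place joint number $i$ of the first level above the first $\nu i$ elements of the lower line. Place joint number $i'$ of the last level below the last $q'-\nu i'$ elements of the upper line. Take the transitive closure.

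Each level has at most $m\gamma$ elements. So the size is at most
$$3q+(2k+1)m\gamma+2km\gamma+2m\le L/2+5km\gamma\le L.$$

*An inequality that selects the closed chains.* Give line elements weight $w=2/\nu$, and core elements weight $H=m+3$. Then subtract $i$ from the weight of joint number $i$ of the first level, and add $i'$ to that of joint number $i'$ of the last level. Put
$$B=(2k+1)H+2q'/\nu\le4(2k+1)m+8m\le12km.$$
Let $C$ be a chain with $|C|\le q$. If it misses $r\ge1$ levels, it has at most $q'+r$ line elements, so
$$w(C)\le B-r(H-2)+m\le B-1.$$
If it meets all levels, with end joints numbered $i$ and $i'$, it has at most $q'+\nu\min\{0,i-i'\}$ line elements. In this case $w(C)\le B-|i-i'|$.

Thus $w(C)\le B$ always, and $w(C)\le B-1$ unless $C$ is closed. For each $z\in\mathcal T$, the closed chain $C_z$ containing all line elements comparable with its end joints has $q$ elements and weight $B$.

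*The slack matrix.* For $R\subseteq V_1\cup\dots\cup V_k$ with indicator $\rho$, define $\varphi_R$ to be zero except on links, where
$$\varphi_R([l;z_l,\dots,z_{l+h}])=\frac1k-\rho(z_l)+2\rho(z_l)\sum_{j=1}^h\rho(z_{l+j}).$$
Every chain has $\varphi_R(C)\ge-k$. Each unordered pair of residues modulo $k=2h+1$ is $\{l,l+j\}$ for exactly one $l\in[k]$ and $j\in[h]$. Hence a closed chain with tuple $z$ and $u=|z\cap R|$ has
$$\varphi_R(C)=1-u+2\tbinom u2=(u-1)^2.$$
It follows that $(kw-\varphi_R)\cdot x\le kB$ is valid for $P=P_{\le q}(\Pi)$.

Let $P\subseteq Q\subseteq(1+\varepsilon)P$. Then $(kw-\varphi_R)\cdot x\le(1+\varepsilon)kB$ is valid for $Q$, and its slack at $\chi^{C_z}$ is $(|z\cap R|-1)^2+\varepsilon kB$. Here $\varepsilon kB\le12k^2/A=1/(6k)$. By (F2) and Lemma 4.1,
$$\operatorname{xc}(Q)\ge\frac{m^2\gamma}{\Gamma_k}\ge\frac{Lm}{20k\Gamma_k}\ge\frac{L\mu}{20k\,2^hA\,\Gamma_k}.\qquad\square$$

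**Corollary 4.1** *Let $q\le L/6$ and $\varepsilon\in[0,1]$. The maximum of $\operatorname{xc}_\varepsilon(P_{\le q}(\Pi))$ over the orders of size at most $L$ is $L^{1-o(1)}\min\{q,1/\varepsilon\}$, uniformly as $L\to\infty$. If $\min\{q,1/\varepsilon\}\le L^{1-\delta}$ for a fixed $\delta>0$, it is $\Theta(L\min\{q,1/\varepsilon\})$, with constants depending only on $\delta$.*

*Proof* Combine Theorem 3.1 with Theorem 4.1, taking $h=\lceil\sqrt{\log L}\rceil$ and $h=\lceil1/\delta\rceil$, respectively. □

## 5 The simple ordering problem with an arbitrary cardinality

The core of Section 4 carries many values along crossing routes, and the grid offers no such routes. We therefore need a different construction, in which a parity argument forces a single crossing.

The *level* of a point $(u,v)$ is $v$, and its *offset* is $u-v$. A chain has at most one point on each level. Between consecutive points of a chain, the offset drops by at most the number of levels skipped.

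We build faces in steps. At each step we keep the chains that satisfy with equality a linear inequality valid for all chains kept so far.

**Lemma 5.1** *For all positive integers $I,J,K$,*
$$\operatorname{xc}\bigl(P_{4I+5}(G_{6(I+J+1),\,6(I+K+1)})\bigr)\ge IJK/\Gamma_3.$$

*Proof* The case $IJK=1$ is trivial. Shift the coordinates so that they range over $0\le u\le U=6(I+J)+5$ and $0\le v\le V=6(I+K)+5$.

Let $\mathcal A_J$ consist of the following points, for each *index* $j\in[J]$:

- the *dense* points $(v+6j,\,v)$, for $0\le v<3I$;
- the *sparse* points $(3i+6j+3,\,3i)$, for $i\in[I]$.

Let $A(i,j)$ consist of the dense points of index $j$ below level $3i$ and the sparse points of index $j$ from level $3i$ on. It is a chain with $I+1+2i$ points, and its top is $(3I+6j+3,3I)$.

Let $\mathcal B$ be the image of $\mathcal A_K$ under the order-reversing map $(u,v)\mapsto(U-v,V-u)$, and let $B(i,k)$ be the image of $A(i,k)$. The bottom of $B(i,k)$ is $(U-3I,\,V-3I-6k-3)$. Finally, let $\mathcal M$ consist of the points
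$$m_{jk}=(3I+6j+4,\ V-3I-6k-4),\qquad j\in[J],\ k\in[K].$$
The points of $\mathcal M$ have level greater than $3I$ and first coordinate smaller than $U-3I$. The three sets are disjoint, and all of $\mathcal A_J$ lies below all of $\mathcal B$.

Keep the chains $C$ contained in $\mathcal A_J\cup\mathcal M\cup\mathcal B$ that meet $\mathcal A_J$ on each of the levels $0,3,\dots,3I$. Along $C\cap\mathcal A_J$, the offset drops by at most 2 per step and is always a multiple of 3. So it never drops. It is congruent to 0 modulo 6 on level 0, and to 3 on level $3I$. Its total increase, a linear function of $\chi^C$, is therefore at least 3. Impose equality.

Now $C\cap\mathcal A_J$ has a single index $j$, and its dense points precede its sparse points. If it has $i$ dense points on levels divisible by 3, it has at most $2i$ other dense points. Impose equality again. Then $C\cap\mathcal A_J=A(i,j)$. The mirrored steps give $C\cap\mathcal B=B(i',k)$.

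Since $|C|=4I+5$, we have
$$|C\cap\mathcal M|=2I+3-2(i+i').$$
This number is odd, hence at least 1. Impose $|C\cap\mathcal M|=1$, so that $i'=I+1-i$. Let $m_{j'k'}$ be the selected point. Comparability with the top of $A(i,j)$ and with the bottom of $B(i',k)$ means $j'\ge j$ and $k'\ge k$. Both differences are linear in $\chi^C$, and we set them to zero. The vertices of the resulting face are exactly the chains
$$A(i,j)\cup\{m_{jk}\}\cup B(I+1-i,k),\qquad(i,j,k)\in[I]\times[J]\times[K].$$

On this face, the indicator of each value of $(i,j)$ is linear. It is the variable of the dense point of index $j$ on level $3i-3$, minus that on level $3i$ (absent if $i=I$). The same holds for $(i,k)$ by symmetry, and for $(j,k)$ through the variable of $m_{jk}$.

Regard $[I]$, $[J]$ and $[K]$ as disjoint sets, and let $z=(i,j,k)$. For each subset $R$ of their union, $(|z\cap R|-1)^2$ is a sum of functions of two entries of $z$. It is thus the slack of a valid inequality for the face. Apply (F1), (F2) and Lemma 4.1 with three parts and $\eta=0$. □

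This construction does not reach cardinalities close to $p$. For those we place many copies of it in a narrow band. Write
$$X(q,a,b)=\operatorname{xc}(P_q(G_{q+a,\,q+b})).$$
This function is symmetric in $a$ and $b$. It is nondecreasing in each argument, because deleting the last row, deleting the last column and selecting the top corner all define faces.

**Lemma 5.2** *Let $P^0=P_{q_0}(G_{n_0,p_0})$ have positive dimension, and let $r\ge1$. Put*
$$q=(r-1)(2p_0+2)+q_0+2,\qquad a=n_0+4p_0,\qquad b=p_0-q_0.$$
*Then $X(q,a,b)\ge r\operatorname{xc}(P^0)$.*

*Proof* For $g\in[r]$, put $\tau_g=(g-1)(2p_0+2)$. *Block* $g$ consists of
$$s_g=(\tau_g+1+2p_0,\ \tau_g+1),\qquad Q_g=s_g+[n_0]\times[p_0],\qquad s'_g=s_g+(n_0+1,\ p_0+1).$$
It occupies the levels from $\tau_g+1$ to $\tau_g+p_0+2\le q+b$, and its offsets lie in $[p_0+1,\,2p_0+n_0]$. Let $D^-$ and $D^+$ be the sets of grid points with offsets 0 and $a-b$, respectively. Note that $a-b>3p_0+n_0$. Keep the chains contained in the union of $D^-$, $D^+$ and the blocks.

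A chain with $q$ points misses exactly $b<p_0$ levels, so its offset never drops by more than $b$ between any two of its points. Hence its points in $D^-$ come first, then its block points, and then its points in $D^+$. Consecutive blocks are separated by $p_0$ levels, so the chain meets at most one block.

Therefore $\sum_g(x_{s_g}+x_{s'_g})\le2$ is valid, and we impose equality. Each remaining chain contains $s_g$ and $s'_g$ for one $g$. It has at most $q+b-(p_0+2)=q-q_0-2$ points in $D^-\cup D^+$, and we impose equality here too. The resulting face has one vertex for each $g$ and each chain of $q_0$ points in $Q_g$. That vertex also contains $s_g$, $s_g'$, the points of $D^-$ on lower levels and the points of $D^+$ on higher levels.

If $c\cdot y\le c_0$ is valid for $P^0$, then $c\cdot x|_{Q_g}\le c_0x_{s_g}$ is valid for this face. It has the original slacks on block $g$ and zero slack on the other blocks. We obtain a block-diagonal matrix with $r$ copies of the slack matrix of $P^0$. Each nonnegative rank-one summand of this matrix is supported in a single block, so (F1) and (F2) give the claim. □

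**Theorem 5.1** *There is an absolute constant $c>0$ such that, for all $1\le q\le\min\{n,p\}$ with $(n,p)\ne(q,q)$,*
$$c\,q(n-q+1)(p-q+1)\le\operatorname{xc}(P_q(G_{n,p}))\le6\,q(n-q+1)(p-q+1).$$

*Proof* The upper bound is in Lemma 2.1. Let $a=n-q$ and $b=p-q$. By symmetry we may assume $a\ge b$, so $a\ge1$.

If $q<100$, the dimension of a simplex gives
$$X(q,a,b)\ge X(1,a,b)\ge(a+1)(b+1)-1,$$
which suffices.

If $b<100$, it suffices to show $X(q,a,0)\ge qa$. The chains in question are $\{(v+\alpha_v,v):v\in[q]\}$ with $0\le\alpha_1\le\dots\le\alpha_q\le a$. The $qa$ indicators of the conditions $\alpha_v\ge\alpha$, for $v\in[q]$ and $\alpha\in[a]$, are linear in $x$. They map the chains onto the incidence vectors of the up-sets of a product of two chains. These vectors affinely span $\mathbb R^{qa}$, since the up-sets can be grown from the empty set one element at a time. So the polytope has dimension at least $qa$.

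In the remaining case, put
$$I=\lfloor\min\{q,b\}/100\rfloor,\qquad J=\lfloor a/100\rfloor,\qquad K=\lfloor b/100\rfloor,\qquad r=\lfloor q/b\rfloor+1.$$
Then $1\le I\le K\le J$. The polytope of Lemma 5.1 has $n_0\le18J$, $p_0\le18K$ and $q_0\le9I$. The parameters of Lemma 5.2 satisfy
$$(r-1)(2p_0+2)+q_0+2\le38Kq/b+11I\le q,\qquad n_0+4p_0\le90J\le a,\qquad p_0-q_0\le b.$$
By monotonicity, $X(q,a,b)\ge rIJK/\Gamma_3$. Finally, $rI\ge q/200$, $J\ge(a+1)/200$ and $K\ge(b+1)/200$. □

Let us compare the models for $q\le\min\{n,p\}/2$. Since $P_q$ is a face of $P_{\le q}$, the smallest exact formulation of $P_{\le q}(G_{n,p})$ has $\Theta(npq)$ inequalities. For any fixed $\varepsilon>0$, Theorem 3.1 reduces this to $O(np)$, which is the order of the dimension. The staircase model with a cardinality constraint also has a formulation of size $O(np)$, but its gap can approach 2.

## 6 Conclusions

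For $p\le n$, the staircase description with a cardinality equation is integral precisely when $q=1$ or $q=p$. For all cardinalities, Theorem 5.1 gives the size of the smallest integral formulation up to a constant factor. For chains with at most $q$ elements in a general partial order, the worst-case size is governed by $\min\{q,1/\varepsilon\}$, in the ranges stated in Corollary 4.1.

Two questions remain open. The factor $1/\varepsilon$ has been shown necessary for general orders, but not for the grid, where a smaller dependence on $\varepsilon$ may be possible. It would also be useful to know whether the factor $L^{o(1)}$ in Corollary 4.1 can be removed when $\min\{q,1/\varepsilon\}$ is close to $L$.
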